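\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Universal Computation in the Minority Game\\ on the Reduced Strategy Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At small quenched disorder the Minority Game (MG) is expected to work off a perturbation of its strategy scores and return to an Eulerian trail on the de Bruijn graph. We prove that this can fail for the MG on the reduced strategy space, with two strategies per agent and the sign payoff. For every memory $m\geq4$ and a typical large population, an explicit open set of initial scores traps the game on a shift-register sequence, along which some strategies win at every turn. For all sufficiently large $m$, such orbits can be joined into a universal computer. The program is held in the initial state alone, and it runs correctly for all but a fraction $O(e^{-cN/4^{m}})$ of the random allocations of strategies to $N$ agents. For these games no algorithm decides whether a given perturbation leads to a crash (a long run of equal outcomes), or whether the outcomes become periodic, and time averages need not exist.
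\end{abstract}

\section{Introduction}

The Minority Game (MG) of Challet and Zhang \cite{CZ1} is a standard model of adaptive agents competing for a scarce resource. Most of its theory concerns averages over the agents' strategies. Jefferies, Hart and Johnson \cite{JHJ} asked instead what a single realization does, and in particular how it responds to a shock. Working in the reduced strategy space, they wrote the game as a map for the strategy scores and the history. They argued that at small disorder the scores revert to zero and the history is attracted to an Eulerian trail of the de Bruijn graph. A perturbation may cause a crash on the way, but it is eventually worked off. This picture led to proposals for forecasting and avoiding crashes from a knowledge of the scores \cite{JLJ,HLJ}.

Several later results support it. Metzler \cite{Metzler} proved that a perfectly anti-persistent walk always ends on an Eulerian trail. The crowded regime has been described by Markov chains \cite{WW}, and a game containing every possible agent has been solved \cite{ACGM}. Shalizi and Albers \cite{SA} showed that the noiseless game is not chaotic, and that it is eventually periodic whenever the score differences stay bounded.

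Here we show that, in the model of Ref. \cite{JHJ} with the sign payoff and large memory, the response to a perturbation is algorithmically unpredictable. This holds in the very regime where the dynamics were thought to be simplest, that of a typical population with small disorder. Turing completeness is known for replicator dynamics in specially constructed matrix games \cite{AFP}, and undecidability is known for markets into which a machine has been built \cite{Svozil,Weinberger}. In our result neither the rules nor the agents are designed. The agents are drawn at random, and the initial state is chosen without looking at them.

The rest of this section defines the game. Section 2 exhibits an orbit which never recovers, for each $m\geq4$. Section 3 states the main theorem and puts computations into a convenient form. Sections 4 and 5 construct the trajectory in history space and the scores which drive it. Section 6 includes the disorder and completes the proof, and Sec. 7 concludes.

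There are $N$ agents, who choose between the options $0$ and $1$ at each turn $t$. The option $w_t$ chosen by the minority wins. The \emph{history} is $\mu[t]=(w_{t-m},\dots,w_{t-1})\in\mathbb{F}_2^m$, and $P=2^m$. A \emph{strategy} assigns an option to each history. The \emph{reduced strategy space} (RSS) \cite{CZ2} consists of the $P$ linear strategies $\mu\mapsto r\cdot\mu$, with $r\in\mathbb{F}_2^m$, and their anti-correlated partners $\bar r:\mu\mapsto1+r\cdot\mu$.

Each strategy $R$ has a score $S_R$, which gains $1$ when $R$ names the winning option and loses $1$ otherwise. As in Ref. \cite{JHJ}, a perturbation is represented by an initial score vector $\underline S[0]$, and all score vectors satisfy $S_{\bar R}=-S_R$. Each agent holds two strategies and plays the one with the higher score. Ties are settled by a coin in the MG, and are split evenly in the deterministic game (DMG).

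The quenched disorder is the table $\Omega$, where $\Omega_{R,R'}$ counts the agents holding the ordered pair $(R,R')$. We call $\Omega$ \emph{random} if all $2N$ strategies are drawn independently and uniformly from the RSS, and \emph{flat} if its entries are equal. The entries of a random $\Omega$ have relative fluctuation $\sqrt{(4P^2-1)/N}$. Small disorder in the sense of Ref. \cite{JHJ} therefore means that $N/P^2$ is large.

\section{A runaway orbit at small disorder}

An edge $e=(\mu,w)$ of the de Bruijn graph is a history together with the next outcome. When the game takes this edge, strategy $R$ gains $\phi_e(R)$, where
\[
\phi_e(r)=(-1)^{w+r\cdot\mu},\qquad \phi_e(\bar r)=-\phi_e(r).
\]
As functions of $r\in\mathbb F_2^m$, $\phi_e$ and $\phi_{e'}$ are orthogonal if $e$ and $e'$ leave different vertices. They are opposite if $e$ and $e'$ are the two edges leaving one vertex. Also $\sum_r\phi_e(r)=0$ when $\mu\neq0$.

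Let $e$ leave the current history. An agent holding $(R,R')$ casts the \emph{vote}
\[
v_e(R,R')=\tfrac12\bigl(\phi_e(R)+\phi_e(R')\bigr)+\tfrac12\bigl(\phi_e(R)-\phi_e(R')\bigr)\sgn[S_R-S_{R'}]
\]
for $e$. The game takes $e$ if the total vote $A_e$ is negative, and takes the other edge if $A_e$ is positive. For a set $X$ of strategies put
\begin{equation}
F_e(X)=\frac12\sum_{R,R'\in X}\bigl(\phi_e(R)-\phi_e(R')\bigr)\sgn[S_R-S_{R'}]. \label{F}
\end{equation}
If $X$ is closed under $R\mapsto\bar R$, then $F_e(X)$ is the sum of $v_e$ over the ordered pairs from $X$. We write $F_e$ when $X$ is the whole RSS. Thus the mean vote of a random agent is
\begin{equation}
\frac{F_e}{4P^2}=\frac1{4P^2}\sum_R\phi_e(R)\,q_R,\qquad q_R=\sum_{R'}\sgn[S_R-S_{R'}], \label{mean}
\end{equation}
and for flat $\Omega$ this is exactly $A_e/N$.

The argument for recovery in Ref. \cite{JHJ} replaces the rank variable $q_R$ by the score $S_R$. Ranks saturate, however. A strategy which is far ahead attracts no more agents than one which is just ahead, and the other strategies can outweigh it forever.

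\begin{theorem}\label{T1}
For every $m\geq4$ there is an initial state with $|S_R[0]|\leq6$ which has the following property. For flat $\Omega$, and with probability at least $1-15e^{-N/2700}$ for random $\Omega$, the MG and the DMG repeat the outcomes
\[
000100110101111
\]
forever, and $P/16$ strategies win at every turn. The same holds if each initial score is changed by less than $1/30$.
\end{theorem}

\begin{proof}
The displayed sequence solves $w_{t+4}=w_{t+1}+w_t$. The solutions of this recurrence are zero and the $15$ shifts of $w$. Extend $w$ periodically to negative times to define $\mu[0]$. Since $m\geq4$, the sequence $w_t+r\cdot\mu[t]$ equals each solution for exactly $P/16$ values of $r$.

Along $w$ the RSS therefore splits into $32$ equal classes, and the members of a class always vote alike. One class always wins. For each $i\in\mathbb Z_{15}$ one class gains $y_{t+i}$ at turn $t$, where $y=2w-1$. The other $16$ classes are the partners of these.

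The sequence $Z_i=y_0+\dots+y_{i-1}-i/15$ has period $15$. Its values are distinct multiples of $1/15$ in $(-5,0]$, and Table 1 gives their ranks $\rho_i$, counted from below. Start the winning class at $6$ and class $i$ at $5+Z_i$. If the first $t$ outcomes follow $w$, these scores become $6+t$ and $5+Z_{t+i}+t/15$. They stay positive, the winning class stays on top, and the other fifteen classes merely exchange roles.

By Eq. \ref{mean}, applied to the classes, the mean vote for $w_t$ is the same at every turn:
\[
\frac{2}{32^2}\Bigl(31+\sum_iy_i(2\rho_i-1)\Bigr)=\frac{2}{32^2}(31-45)=-\frac7{256}.
\]
This proves the flat case by induction. The vote of any given agent depends only on $t$ modulo $15$. By Hoeffding's inequality, each of the $15$ totals is negative except with probability at most $\exp[-\frac N2(7/256)^2]\leq e^{-N/2700}$. Changes smaller than $1/30$ do not affect the order of the classes.
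\end{proof}

The closest precedent we know is the work of Chau, Chan and Chow \cite{CCC}, who found ordered phases with periods such as $2(2^m-1)$ in a hypothesis-testing variant of the game on the RSS.

The RSS matters here. Consider the flat DMG on the space of \emph{all} strategies, and let $U_\mu$ be the excess of outcome $1$ over outcome $0$ following $\mu$. Pair off the strategies which differ only at $\mu$. If $U_\mu>\max_R|S_R[0]|$, the member naming $1$ ranks higher in every pair, so by Eq. \ref{mean} the next outcome at $\mu$ is $0$. The same applies with the signs reversed, so the scores in that game are always bounded (compare Ref. \cite{ACGM}).

\section{MG as a computer}

Orbits like that of Theorem \ref{T1} store unbounded integers in the scores of their winning strategies. Our main result is that the game can also compare these integers and act on the answer. Recall that a set of non-negative integers is \emph{recursively enumerable} if it is the set of inputs on which some program halts.

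\begin{theorem}\label{T2}
Let $\mathcal H$ be recursively enumerable. There are constants $m_0,C,c>0$, depending only on $\mathcal H$, such that for every $m\geq m_0$ one can choose a history $\mu^*$, a rational score vector $\underline S^*$, an integer score vector $\underline D$ and $\epsilon>0$ with the following property.

Consider the MG or the DMG on the RSS, as defined in Sec. 1, with any number $N$ of agents. For flat $\Omega$, and with probability at least $1-Ce^{-cN/P^2}$ for random $\Omega$, statement (a) holds simultaneously for all integers $n\geq0$ and all initial states with
\[
\mu[0]=\mu^*,\qquad \|\underline S[0]-\underline S^*-n\underline D\|_\infty<\epsilon .
\]
\begin{itemize}
\item[(a)] If $n\in\mathcal H$, the game produces a run of at least $P^{1/4}$ equal outcomes. If $n\notin\mathcal H$, it never produces a run longer than $m/2+2$.
\end{itemize}
For another choice of $\mu^*,\underline S^*,\underline D,\epsilon$, the same is true of statement (b).
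\begin{itemize}
\item[(b)] If $n\in\mathcal H$, the outcomes are eventually periodic. If $n\notin\mathcal H$, the empirical frequency of some history does not converge.
\end{itemize}
\end{theorem}

We call the long run in (a) a \emph{crash}. Take $\mathcal H$ to be undecidable, and fix $m$ and any $\Omega$ for which (a) holds. Then no algorithm can tell from the size $n$ of the shock whether this one game will crash. Nor is the delay before a crash bounded by any computable function of $n$, since otherwise a simulation would decide $\mathcal H$. In the same way, (b) makes periodicity and the existence of time averages undecidable.

The proof starts from a \emph{register machine}. This is a finite program acting on $d$ non-negative integer registers by the instructions `increment', `test for zero, and decrement if non-zero' and `halt'. Every recursively enumerable set is the halting set of such a machine, started with $n$ in register $d$ and zero elsewhere \cite{Minsky}. We insert idle steps, so that at least every second step leaves the registers unchanged.

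The game will only be able to increase its counters, so we translate the machine into a \emph{counter program}. This has counters $x_1,\dots,x_L$. For each $j\in J=\{1,\dots,L,*\}$ it has an integer threshold $\theta_j$ and a list of comparisons
\begin{equation}
[x_a-x_b\geq h],\qquad a\neq b,\quad b\neq j,\quad h\in\{0,1\}. \label{comp}
\end{equation}
Let $\nu_j$ be the number of entries in list $j$ which are currently true, counting repeated entries separately. One \emph{round} runs as follows.
\begin{quote}
For $j=1,\dots,L$ in turn: while $\nu_j<\theta_j$, add $1$ to $x_j$.\\
Then stop if $\nu_*<\theta_*$.
\end{quote}

\begin{lemma}\label{Lprog}
Every register machine is simulated, at one step per round, by a counter program which stops exactly when the machine halts. The counters form groups $G_0,\dots,G_{d+1}$ with these properties.
\begin{itemize}
\item[(i)] There are counters $y_i\in G_i$ such that register $i$ equals $y_i-y_{i-1}$ between rounds. Each counter starts at $0$, $n$ or $n+1$, the choice being independent of $n$.
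\item[(ii)] During round $x_0+1$, each counter is at most $n+x_0+2$, and its total increase is between $x_0/2-1$ and $x_0+2$.
\item[(iii)] If $x_a\in G_i$, $x_b\in G_{i'}$ and $i\leq i'$, then always $x_a\leq x_b+2$.
\item[(iv)] Every list entry compares two counters of one group, except for a single entry $[y_i-y_{i-1}\geq1]$ for each $1\leq i\leq d$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $G_i=\{y_i,y_i'\}$ for $i\leq d$. Let $G_{d+1}$ consist of a clock pair $z,z'$ and some \emph{gates}. The counters are processed in the order $z,z'$, the gates, $y_0,y_0',\dots,y_d,y_d'$. The groups below $G_d$ start at $0$. The counters $y_d,y_d',z,z'$ start at $n$, and each gate starts at $n$ plus an initial bit.

Give $z$ the list $[z-z'\geq1]$ and $z'$ the list $[z'-z\geq0]$, both with threshold $1$. Each then advances once per round.

A gate $g$ has threshold $3$. Its list contains $[g-z\geq0]$ twice, $[g-z\geq1]$ once, and one or two \emph{inputs}. When its turn comes, $g-z\in\{-1,0\}$. Afterwards $g-z=1$ if all its inputs are false, and $g-z=0$ otherwise. The gate thus computes a NOR. An input may be the new bit $[g'-z\geq1]$ of an earlier gate, the old bit $[g'-z\geq0]$ of a later gate, or a register test $[y_i-y_{i-1}\geq1]$.

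Store the machine's control state in the last gates. Let the first gates read the old state and, once each, the register tests. Since NOR circuits compute all Boolean functions, the remaining gates can compute the new state, a bit $g_*-z$ which is $1$ until the machine halts, and any desired inhibiting bits $g_i-z$ for $0\leq i\leq d$.

Give $y_i$ the list $[y_i-y_i'\geq1]$, $[g_i-z\geq1]$. Give $y_i'$ the list $[y_i'-y_i\geq0]$, and give $*$ the list $[g_*-z\geq1]$. All these thresholds are $1$. The pair $G_i$ then advances once unless it is inhibited. To increment register $i$, advance only $G_i,\dots,G_d$ among these pairs. To decrement it, advance only $G_0,\dots,G_{i-1}$. In any other step advance them all.

Between rounds we have $y_0\leq\dots\leq y_d\leq z$. During the next round, each counter lies between the starting value of its group's $y_i$ (or $z$) and that value plus $2$. This gives (iii) and, in view of the idle steps, (ii). Properties (i) and (iv), and the conditions in Eq. \ref{comp}, hold by construction.
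\end{proof}

From now on the counter program is fixed and $m$ is large. Constants, including those in $O(\cdot)$, depend only on the program, and $o(\cdot)$ refers to $m\to\infty$.

\section{Loops in $\mu$-space}

Each counter will count the circuits made of one loop in the de Bruijn graph. We use the following standard facts \cite[Chs. 3 and 8]{LN}. The number of primitive polynomials of degree $k$ over $\mathbb F_2$ tends to infinity with $k$. The non-zero solutions of the recurrence defined by such a polynomial are the shifts of one sequence $w$ of period $2^k-1$. Every non-zero $k$-bit word occurs once per period, and no run is longer than $k$. The sum of $(-1)^{w_t}$ over a period is $-1$, and its sum over any shorter interval is $O(k2^{k/2})$.

Put $k=\lfloor m/2\rfloor$, $k_0=m+1-k$ and $k_1=\dots=k_L=k$. Take distinct primitive polynomials $f_0,\dots,f_L$ of degrees $k_0,\dots,k_L$. The $m$-bit windows of the solutions for $f_j$ form a subspace $V_j$ of dimension $k_j$. Its non-zero elements are the vertices of a loop $C_j$, of length $\ell_j=2^{k_j}-1$. Let $\tau_*$ be the vertex of the \emph{main loop} $C_0$ which ends in $k_0$ ones. The main loop leaves $\tau_*$ with outcome $0$, and we let $\mu^*$ be the next vertex.

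\begin{lemma}\label{Lloops}
The loops $C_1,\dots,C_L$ are vertex-disjoint. Each of them meets $C_0$ in exactly one vertex $\tau_j$, and leaves it by the edge which $C_0$ does not use. The polynomials can be chosen so that $\tau_1,\dots,\tau_L,\tau_*$ are linearly independent and occur on $C_0$ in this order, starting from $\mu^*$.
\end{lemma}

\begin{proof}
The solution space for $f_if_j$ is the direct sum of those for $f_i$ and $f_j$. Its elements are parametrized freely by $k_i+k_j$ consecutive terms. For $i,j\geq1$ we have $k_i+k_j\leq m$, so $V_i\cap V_j=\{0\}$.

On the other hand $k_0+k_j=m+1$. Exactly one non-zero solution for $f_0f_j$ therefore begins with $m$ zeros, and its next term is $1$. Its two summands have a common non-zero window $\tau_j$ and then differ. Hence $V_0\cap V_j=\{0,\tau_j\}$.

By the first paragraph, different polynomials of degree $k$ give different vertices $\tau_j$. Once more than $2^{L}$ polynomials are available, we can choose them one at a time so as to keep the $\tau$'s independent. We then number them in the order in which they are met.
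\end{proof}

Let $e_{j,0},\dots,e_{j,\ell_j-1}$ be the edges of $C_j$, starting from $\tau_j$, or from $\mu^*$ if $j=0$. Add an \emph{exit path} $e_{*,0},\dots,e_{*,\ell_*-1}$, which starts at $\tau_*$ and has outcome $1$ for $\ell_*=\lceil P^{1/4}\rceil$ turns. Its vertices after $\tau_*$ end in more than $k_0$ ones, so they lie on no loop. For $j\in J$ write $\varepsilon_j=e_{j,0}$ for the edge which turns off the main loop at $\tau_j$.

We say that a walk from $\mu^*$ \emph{follows the program} if it makes one lap of $C_0$ per round, makes one circuit of $C_j$ for each increment of $x_j$, and takes the exit path when the program stops. Let $x_0$ count its completed laps, and let $T$ count its completed circuits of all the loops, including $C_0$. The counter $x_j$ is updated when a circuit of $C_j$ is completed.

The \emph{position} of the walk is $p=(u_0,\dots,u_L,u_*)$. Here $u_j$ counts the edges taken in the unfinished circuit of $C_j$, and $u_*$ counts those taken on the exit path. There are $O(\sqrt P)$ positions. One position, called a \emph{junction}, lies at each $\tau_j$ with $j\in J$. At the other, \emph{ordinary}, positions the next edge is prescribed. We do not follow the walk beyond the end of the exit path.

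For $0\leq j\leq L$ let $W_j$ be the set of linear strategies which win on every edge of $C_j$. On $V_j$ the next outcome is a linear function of the history. Hence $W_j$ is a coset of $V_j^\perp$, and $|W_j|=P/2^{k_j}$. If $r\notin W_j$, then along $C_j$ the sequence $w_t+r\cdot\mu[t]$ is a non-zero solution for $f_j$. Therefore
\begin{align}
\sum_{i<\ell_j}\phi_{e_{j,i}}(r)&=2^{k_j}\mathbf 1_{r\in W_j}-1, \label{full}\\
\sum_{i<u}\phi_{e_{j,i}}(r)&=O(mP^{1/4})\qquad(r\notin W_j,\ u\leq\ell_j). \label{part}
\end{align}

We call the members of $W=W_0\cup\dots\cup W_L$ the \emph{leaders}, and we call $K=\mathbb F_2^m\setminus W$ the \emph{crowd}. There are $O(\sqrt P)$ leaders. By Lemma \ref{Lloops}, $W_0$ meets no other $W_j$, and $|W_i\cap W_j|=2^{m-2k}\leq2$ for $1\leq i<j$. The $O(1)$ leaders which lie in more than one $W_j$ are called \emph{mixed}, and the others \emph{pure}.

\section{Dynamics of the scores}

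The crowd will keep the game moving along the loops. At the junctions its effect will be balanced, so that the leaders decide which way the game turns. Throughout this section we assume that the walk has followed the program so far, and we put $\Lambda=2^k$.

\subsection{The crowd}

We spread out the crowd's scores to make its response nearly linear. Random initial preferences were used to a similar effect by Wong, Lim and Gao \cite{WLG}.

\begin{lemma}\label{Lcrowd}
Let numbers $t_j=O(P^{3/2})$ be given for $j\in J$. There is a non-empty open set of initial scores on $K$ for which the following hold.
\begin{itemize}
\item[(i)] $-T-6\Lambda<S_r<0$ for $r\in K$, and the score differences within $K$ depend only on the position.
\item[(ii)] At an ordinary position with prescribed edge $e$, we have $F_e(K)\leq-\frac13P^{8/5}$.
\item[(iii)] At the junction $\tau_j$, we have $F_{\varepsilon_j}(K)=t_j+O(1)$.
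\end{itemize}
\end{lemma}

\begin{proof}
For a parameter $\delta\in[-1,1]^J$ define a function of $r$ by
\begin{equation}
X_p=\sum_{j=0}^L\sum_{i<\ell_j}\Bigl(\mathbf 1_{i<u_j}+\frac i{\ell_j}-\frac12\Bigr)\phi_{e_{j,i}}
-\sum_{u_*\leq i<\ell_*}\phi_{e_{*,i}}+\sum_{j\in J}\delta_j\phi_{\varepsilon_j}. \label{X}
\end{equation}
Let $X^{(j)}$ be the term belonging to the loop $C_j$. On $W_j$ it equals $u_j-\frac12$. Off $W_j$ it is $O(mP^{1/4})$, by Eq. \ref{part} and summation by parts. In particular $X_p=O(mP^{1/4})$ on $K$.

Put $\sigma=P^{2/5}$, and let $Y_r$ ($r\in K$) be independent centered Gaussians of variance $\sigma^2/2$. By Eq. \ref{full}, if
\[
S_r=-4\Lambda-T+Y_r+X_p(r)\qquad(r\in K)
\]
holds initially, then it holds at all later times. We take these initial scores. With probability $1-o(1)$ all $|Y_r|\leq\Lambda$, which gives (i).

\emph{The mean response.} Let $e$ leave the current vertex $\mu$, and put
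\[
c_e=\frac1P\sum_{r\in K}\phi_e(r)X_p(r).
\]
To find the contribution of $X^{(j)}$, sum over all $r$ and subtract the sum over $W_j$. The other leaders contribute $O(mP^{-1/4})$. If $\mu\notin V_j$, both sums vanish: the first by orthogonality, and the second because $W_j$ is a coset of $V_j^\perp$. If $\mu\in V_j$, then $\mu$ is the tail of $e_{j,u_j}$. For $e=e_{j,u_j}$ the contribution is
\[
\Bigl(\frac{u_j}{\ell_j}-\frac12\Bigr)-\frac{u_j-\frac12}{2^{k_j}}+o(1)=-\frac12+o(1),
\]
and for the other edge it is $\frac12+o(1)$. In the last two terms of Eq. \ref{X} we may sum over all $r$, with error $o(1)$. Consequently
\begin{equation}
c_e\leq-\tfrac12+o(1),\qquad c_{\varepsilon_j}=\delta_j+o(1),\qquad c_{\varepsilon_*}=\delta_*-\tfrac12+o(1), \label{c}
\end{equation}
respectively for the prescribed edge at an ordinary position, at $\tau_j$ with $1\leq j\leq L$, and at $\tau_*$.

Let $\kappa=\sqrt{2/\pi}$. For $r\neq r'$ and $\Delta=O(mP^{1/4})$,
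\[
\mathbb E\sgn[Y_r-Y_{r'}+\Delta]=\frac{\kappa\Delta}\sigma+O\Bigl(\frac{|\Delta|^3}{\sigma^3}\Bigr)=\frac{\kappa\Delta+o(1)}\sigma .
\]
Since $\mu\neq0$, we have $\sum_K\phi_e=-\sum_W\phi_e=O(\sqrt P)$. Equation \ref{F} now gives
\begin{align}
\mathbb EF_e(K)&=\frac\kappa\sigma\Bigl(|K|\sum_K\phi_eX_p-\sum_K\phi_e\sum_KX_p+o(P^2)\Bigr)\nonumber\\
&=\kappa P^{8/5}\bigl(c_e+o(1)\bigr). \label{EF}
\end{align}

\emph{Fluctuations.} We use McDiarmid's inequality \cite{McD}. It states that a function of $M$ independent variables, each of which can change it by at most $B$, deviates from its mean by $\lambda$ or more with probability at most $2\exp[-2\lambda^2/(MB^2)]$.

Divide $[-1,1]^J$ into cubes of side $1/P$. On each cube, bound $F_e(K)$ above and below by replacing every term of Eq. \ref{F} by its maximum or its minimum over the cube. These differ only if $Y_r-Y_{r'}$ lies in an interval of length $O(1/P)$, so the means of the two bounds differ by $O(P/\sigma)$. Apply the inequality to each bound with $M\leq P$, $B=4P$ and $\lambda=P^{1.55}$. The failure probability is at most $2\exp[-P^{0.1}/8]$, while the number of cubes and positions is polynomial in $P$. Hence, with probability $1-o(1)$, the estimate in Eq. \ref{EF} holds for $F_e(K)$ itself, for all positions and all $\delta$ at once. As $\kappa/2>1/3$, this gives (ii).

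\emph{Ties.} For given $p$ and $\delta$, join two members of $K$ if their scores are equal. Suppose that for some $\delta$ this graph contains a given forest with $L+2$ edges. The corresponding $L+2$ differences of the $Y_r$ form a non-degenerate Gaussian vector, and it would have to lie in a fixed affine subspace of dimension at most $L+1$. This has probability zero. Almost surely, then, for every $p$ and $\delta$ at most $2L+2$ members of $K$ are involved in ties. Fix a realization of $Y$ with this property and the two preceding ones.

\emph{Balancing the junctions.} Replace $\sgn$ in Eq. \ref{F} by the continuous function which agrees with it outside $(-\omega,\omega)$ and is linear inside. By compactness of $[-1,1]^J$ and the bound on ties, for small enough $\omega$ only $O(1)$ pairs have scores within $\omega$ of each other, whatever $p$ and $\delta$ are. The modified function $\tilde F$ thus differs from $F$ by $O(1)$.

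By Eqs. \ref{c} and \ref{EF}, the value of $\tilde F_{\varepsilon_j}(K)-t_j$ at $\tau_j$ is negative on the face $\delta_j=-1$ and positive on the face $\delta_j=1$. The Poincar\'e--Miranda theorem \cite{Miranda} states that continuous functions on a cube with these boundary signs have a common zero. Taking $\delta$ to be that zero gives (iii).

Finally, a sufficiently small change of the initial scores affects only the tied pairs at each of the finitely many positions. It changes each $F_e(K)$ by $O(1)$, so (i)--(iii) persist.
\end{proof}

\subsection{The leaders}

To each entry $\gamma=[x_a-x_b\geq h]$ of list $j$ we assign two \emph{blocks} of pure leaders, $B_\gamma\subset W_a$ and $B'_\gamma\subset W_b$. All blocks are disjoint and have size $\beta=\lfloor c_1\sqrt P\rfloor$. We require $\phi_{\varepsilon_i}=1$ on both blocks for every $i\in J$, with the single exception that
\[
\phi_{\varepsilon_j}=-1\quad\text{on }B'_\gamma .
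\]
The two blocks thus disagree at $\tau_j$ and at no other junction.

Such blocks exist for a small constant $c_1>0$. On $W_a$ we have $\phi_{\varepsilon_a}=1$, and likewise $\phi_{\varepsilon_b}=1$ on $W_b$. This is compatible with our requirement because $b\neq j$. The $L$ vertices $\tau_i$ with $i\neq a$ are independent modulo $V_a$, because all the $\tau$'s are independent and $V_0\cap V_a=\{0,\tau_a\}$. Each pattern of signs at these vertices therefore occurs on $2^{-L}|W_a|\geq2^{-L}\sqrt P$ members of $W_a$, and the same holds for $W_b$.

Divide the pure leaders into \emph{layers}. Each $B_\gamma\cup B'_\gamma$ is a layer. The remaining pure members of $W_a$ form a layer for each $a\geq1$, and $W_0$ is a layer. Number the layers $1,2,\dots$ in the following order, which is possible by Lemma \ref{Lprog}(iv). First come the layers involving only $G_0$, then the one comparing $G_0$ with $G_1$, then those involving only $G_1$, and so on up to $G_{d+1}$. The layer $W_0$ comes last.

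For a pure $r\in W_a$ with $a\geq1$, lying in layer $I_r$, set
\[
S_r[0]=\Lambda\bigl(x_a[0]+10I_r+\eta_r\bigr)+\zeta_r .
\]
Here $\eta_r=h-\frac12$ on $B'_\gamma$, and $\eta_r=0$ elsewhere. For $r\in W_0$ use the same formula with $n$ in place of $x_a[0]$. For mixed $r$ set $S_r[0]=10\Lambda+\zeta_r$. The $\zeta_r$ are distinct rationals in $(0,\frac12)$. By Lemma \ref{Lprog}(i), the dependence on $n$ has the form $n\underline D$ with $\underline D$ an integer vector.

\begin{lemma}\label{Llead}
Suppose that the crowd satisfies Lemma \ref{Lcrowd}(i). Then the scores are always ordered as $\bar W<K<\bar K<W$. At the junction $\tau_j$, the vote of an agent holding two pure leaders, or two of their partners, is determined by the truth values of the entries of list $j$. Moreover, at that junction
\begin{equation}
F_{\varepsilon_j}=2F_{\varepsilon_j}(K)+\Gamma_j+8\beta^2\nu_j+O(\sqrt P), \label{junction}
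\end{equation}
where $\Gamma_j=O(P^{3/2})$ does not depend on $n$, on time or on the crowd's scores.
\end{lemma}

\begin{proof}
By Lemma \ref{Lprog}(ii), $T\leq(L+1)(x_0+2)$. An unfinished circuit of a leader's own loop only raises its score. Other unfinished circuits and the exit path change it by $o(\Lambda)$. Equation \ref{full} therefore shows that every leader has
\[
S_r\geq\Lambda\bigl(9+\tfrac12x_0-1\bigr)-T-o(\Lambda)>T+6\Lambda
\]
for large $m$, uniformly in $x_0$ and $n$. This proves the ordering.

If a set $X$ lies entirely above a set $X'$, the pairs between them contribute $|X'|\sum_X\phi_e-|X|\sum_{X'}\phi_e$ to Eq. \ref{F}. For our four sets this depends only on $e$ and is $O(P^{3/2})$. Since $F_e(\bar X)=F_e(X)$, at every position
\begin{equation}
F_e=2F_e(K)+2F_e(W)+\Gamma'_e,\qquad\Gamma'_e=O(P^{3/2}), \label{split}
\end{equation}
with $\Gamma'_e$ depending only on $e$.

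Now let the walk be at the junction $\tau_j$. By Eqs. \ref{full} and \ref{part}, a pure $r\in W_a$ with $a\geq1$ has
\[
S_r+T=\Lambda\bigl(x_a+10I_r+\eta_r+o(1)\bigr),
\]
where the error term depends only on $r$ and $j$. For $r\in W_0$ we have $S_r+T\geq\Lambda(n+x_0+10I_r)$. By Lemma \ref{Lprog}(ii) and (iii), different layers are ranked in the order of their numbers. Two pure members of the same $W_a$ have a score difference which depends only on $j$.

The only pairs of pure leaders whose order can vary are therefore those between some $B_\gamma$ and $B'_\gamma$. The block $B_\gamma$ lies above $B'_\gamma$ if $x_a-x_b\geq h$, and below it otherwise. If $\gamma$ is not in list $j$, the two blocks vote alike at $\tau_j$. If it is in list $j$, these pairs contribute $2\beta^2$ to $F_{\varepsilon_j}(W)$ when $\gamma$ is true, and $-2\beta^2$ when it is false. The pairs containing a mixed leader contribute $O(\sqrt P)$. Thus $F_{\varepsilon_j}(W)$ is a constant of size $O(P)$, plus $4\beta^2\nu_j+O(\sqrt P)$. Substituting in Eq. \ref{split} gives Eq. \ref{junction}.
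\end{proof}

\section{Disorder in $\Omega$}

We now prove Theorem \ref{T2}. Apply Lemma \ref{Lcrowd} with
\[
t_j=-\tfrac12\Gamma_j-4\beta^2\bigl(\theta_j-\tfrac12\bigr).
\]
From the resulting open set choose rational crowd scores such that no two of the $2P$ initial scores differ by an integer. The leaders and their partners already have this property, by the choice of the $\zeta_r$. This defines $\underline S^*$.

Scores change by integers, and $\underline D$ is an integer vector. Distinct strategies therefore never tie, so no coin-toss affects a vote. For the same reason there is an $\epsilon>0$, independent of $n$, such that changes of less than $\epsilon$ in the initial scores never alter a ranking.

As long as the walk has followed the program, Lemma \ref{Lcrowd} and Eqs. \ref{junction} and \ref{split} give
\begin{align}
F_e&\leq-\tfrac12P^{8/5}&&\text{at an ordinary position,}\label{go}\\
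F_{\varepsilon_j}&=8\beta^2\bigl(\nu_j-\theta_j+\tfrac12\bigr)+O(\sqrt P)&&\text{at the junction }\tau_j.\label{turn}
\end{align}
Here $\beta^2$ is of order $P$. For flat $\Omega$ the game thus takes the prescribed edge at each ordinary position, and it turns off at $\tau_j$ exactly when $\nu_j<\theta_j$. By induction on time, it follows the program.

For random $\Omega$ we need $A_e$ to have the sign of $F_e$ at all these turns, for all $n$. Although there are infinitely many turns, they impose only finitely many conditions.

At an ordinary position, the vote of an agent with both strategies in $K\cup\bar K$ depends only on the position. An agent fails to be of this kind with probability $O(P^{-1/2})$, and in that case we bound its vote above by $1$. By Eq. \ref{go} the resulting independent variables have mean at most $-c_2P^{-2/5}$, with $c_2>0$. Hoeffding's inequality and a union bound over the positions give a failure probability $O(\sqrt P)\exp[-\frac12c_2^2NP^{-4/5}]$.

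At a junction, call an agent \emph{exceptional} if both its strategies are in $W\cup\bar W$ and one of them is a mixed leader or the partner of one. This has probability $O(P^{-3/2})$. By Lemmas \ref{Lcrowd}(i) and \ref{Llead}, the vote of any other agent at $\tau_j$ is determined by the truth values in list $j$. Only $O(1)$ combinations of a junction and its truth values occur. For each of them, give the exceptional agents the least favorable vote. By Eq. \ref{turn} the mean vote still has the required sign, and has size at least $c_3/P$ with $c_3>0$. The total failure probability is $O(1)\exp[-\frac12c_3^2N/P^2]$.

For $N\geq P^2$ these two bounds sum to at most $Ce^{-cN/P^2}$. For smaller $N$ the claimed probability bound is trivial once $C\geq e^c$. Outside this single failure event, the game follows the program for every $n$.

For statement (a), use a machine with halting set $\mathcal H$. If $n\in\mathcal H$, the game takes the exit path, which is a run of at least $P^{1/4}$ ones. Otherwise every history lies on one of the loops, so no run is longer than $k_0\leq m/2+2$.

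For statement (b), modify the machine by adding two registers, the first of which it sets to $1$. It then works in stages. In each stage it simulates one step of the original machine, empties the first new register into the second, and moves the contents back while doubling them. If the original machine halts, the new one idles forever, without halting.

If $n\in\mathcal H$, the registers are eventually constant and the gate bits are eventually periodic. So are the numbers of circuits in each lap, and hence the outcomes.

If $n\notin\mathcal H$, the first new register, say register $i$, vanishes during every stage. It equals $2^q$ at the end of stage $q$, which is reached after $O(2^q)$ rounds. For fixed $m$ the rounds have bounded duration, so the ratio of this register to the time $t$ does not converge. Choose one vertex on the loop of $y_i$ and one on the loop of $y_{i-1}$, both off $C_0$. By Lemma \ref{Lprog}(i), the register equals the difference between the numbers of visits to these two vertices, up to a bounded error. At least one of their frequencies therefore fails to converge. This completes the proof of Theorem \ref{T2}. \hfill$\square$

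\section{Conclusion}

On the reduced strategy space, with two strategies per agent and the sign payoff, small disorder does not make the Eulerian trail a global attractor. From $m=4$ onward the game has perfectly persistent orbits, on which the remaining strategies outweigh a group that is always right. For large $m$ the game can switch between such orbits according to comparisons of the scores. A typical population with $N\gg P^2$ is then a universal computer. Even complete knowledge of the agents and their scores does not allow an algorithm to decide whether a crash lies ahead.

The initial states we use form open sets, but they are specially prepared and have non-integer scores. We make no claim about games started from zero or from random scores, nor about what follows the crash, and we have not estimated $m_0$. We also saw that the flat DMG on the full strategy space has no runaway orbits. The two strategy spaces, which give very similar volatilities, can thus respond quite differently to a shock.

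\bigskip
\centerline{\bf TABLES}
\bigskip

\begin{center}
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|ccccccccccccccc|}\hline
$i$&0&1&2&3&4&5&6&7&8&9&10&11&12&13&14\\\hline
$y_i$&$-$&$-$&$-$&$+$&$-$&$-$&$+$&$+$&$-$&$+$&$-$&$+$&$+$&$+$&$+$\\
$-\sum_{t<i}y_t$&0&1&2&3&2&3&4&3&2&3&2&3&2&1&0\\
$\rho_i$&15&13&11&6&10&5&1&4&9&3&8&2&7&12&14\\\hline
\end{tabular}
\end{center}

TABLE 1. Gains and ranks on the orbit of Theorem \ref{T1}. Here $\sum_iy_i=1$ and $\sum_iy_i\rho_i=49-71=-22$.

\end{document}
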